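# The Number of Design Points Needed to Identify a Regression Mixture with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N(K,p)$ be the smallest $N$ such that almost every design of $N$ points in $\mathbb R^p$ identifies all Gaussian regression mixtures with at most $K$ components and covariate-free weights. Let $L=\lfloor\log_2(2K)\rfloor$ be the number of binary digits of $K$. We prove that $L(p-1)+1\le N(K,p)\le L(p+2K-2)$ for all $p\ge2$. Thus, as $p\to\infty$, each covariate costs exactly $L$ design points, and this cost changes only when $K$ reaches a power of two. For $p\ge\min\{6KL^2,1000L^5\}$, we prove that $N(K,p)=L(p-1)+1$ if and only if $K<\frac34 2^L$. For the other values of $K$ we obtain only bounds. The same results hold for the number of sorted projections that determine a multiset of $K$ points. On generic replicated designs, $N(K,p)$ is also the threshold for consistency of the mixing measure under a repulsive $g$-prior with at most $K$ components. The proofs rest on a support bound and a rigidity theorem for signed measures, obtained by reduction modulo two.

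**Key words**: discrete tomography; identifiability; mixture of regressions; posterior consistency

## 1 Introduction

A regression mixture is usually fitted in order to interpret its components. Hayashida and Sugasawa (2025) observed that the distinctness of components should be judged through the design matrix $X$. Assuming that $X^\top X$ is non-singular, they built a repulsive prior from this matrix and studied posterior convergence of the density.

Recovering the components requires more from the design. The responses at one design point reveal the component means, but not how they are matched with the means at another point. Two mixtures with no common component can therefore agree at every design point, even when all components are far apart in the metric of $X^\top X$. No prior can resolve this ambiguity for both mixtures, and replication does not remove it. The basic question is how many *distinct* covariate vectors are needed.

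We answer this question when there are many covariates. For every $K$, the required number is $p\lfloor\log_2(2K)\rfloor$, up to an error bounded independently of $p$. If the binary expansion of $K$ begins with $10$, as for $K=2,4,5,8,9,10,11,16,\ldots$, the number is exactly
$$(p-1)\lfloor\log_2(2K)\rfloor+1$$
once $p$ exceeds a polylogarithmic function of $K$. For large $p$, five components need no more design points than four, whereas eight need about $p$ more than seven.

Among earlier results, Hennig (2000) proved identifiability when the design cannot be covered by $K$ hyperplanes. For points in general position this requires $K(p-1)+1$ points, and a related theorem on projections goes back to Heppes (1956). Matoušek, Přívětivý and Škovroň (2008) showed that $O(\log K\log\log K)$ generic projections determine $K$ points in the plane. In every dimension, Dym et al. (2025) placed the number of sorted projections needed for multisets between $(p-1)\lfloor\log_2(2K)\rfloor+1$ and $K(p-1)+1$. The same question is the subject of Lester and Sørensen (2026). For multisets, the case $K=2$ is real phase retrieval, with answer $2p-1$ (Balan, Casazza and Edidin, 2006). We are not aware of an earlier determination of the slope in $p$ for general $K$, or of the exact number for infinitely many $K$. Our results do not improve the planar bound.

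Section 2 reduces identifiability to a problem about signed measures and states our structure theorem for them. Section 3 gives the number of design points and its consequence for the posterior. Section 4 illustrates the bounds, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Indistinguishable Regression Mixtures

### 2.1 Model settings

For a mixing measure $F=\sum_k\omega_k\delta_{(\beta_k,\sigma_k^2)}$ with $\beta_k\in\mathbb R^p$, let
$$f_F(y\mid x)=\sum_k\omega_k\,\phi(y;x^\top\beta_k,\sigma_k^2).$$
A design $x_1,\ldots,x_N\in\mathbb R^p$ *identifies $K$ components* if any two mixing measures with at most $K$ atoms that give the same density at every $x_i$ are equal. Let $N(K,p)$ be the least $N$ for which Lebesgue-almost every design has this property.

All signed measures below have finite support. A subspace $U$ *annihilates* $\mu$ if every coset of $U$ has $\mu$-mass zero.

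**Proposition 1.** *A design fails to identify $K$ components if and only if some nonzero signed measure on $\mathbb R^p$, with at most $K$ positive and at most $K$ negative atoms, is annihilated by every hyperplane $x_i^\perp$.*

*Proof.* Finite univariate normal mixtures are identifiable (Teicher, 1963). If $F\ne F'$ give the same density at $x_i$, they therefore give the same law to $(x_i^\top\beta,\sigma^2)$. Restricting $F-F'$ to a value of $\sigma^2$ at which it is nonzero gives the required measure. Conversely, such a measure has total mass zero. Normalize its positive and negative parts and give all atoms a common variance. ∎

This criterion is unchanged when $x_i$ is multiplied by a nonzero scalar. Our results therefore also apply to designs with an intercept, which is counted in $p$.

### 2.2 Measures with small support

The basic example is the *signed cube*
$$c\,\delta_b*(\delta_0-\delta_{d_1})*\cdots*(\delta_0-\delta_{d_L}),\qquad c\neq0,\quad d_1,\dots,d_L\ne0. \tag{1}$$
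It is annihilated by every subspace that contains one of the $d_a$. To compare other measures with it, we need a notion of how independent a family of subspaces is.

Let $U_1,\ldots,U_N$ be subspaces of a finite-dimensional vector space $E$. A *packing* is a vector $w\in[0,\infty)^N$ such that
$$\sum_i w_i\dim(U_i\cap M)\le\dim M\qquad\text{for every subspace }M\subseteq E. \tag{2}$$
Its *total* is $W=\sum_iw_i$. For example, $L$ independent lines have a packing of total $L$.

**Theorem 1.** *Let $E$ be a finite-dimensional vector space over $\mathbb Q$. Let $\mu\ne0$ be a signed measure on $E$ with rational masses, annihilated by subspaces that have a packing of total $W$.*

*(i) The support of $\mu$ has at least $2^{\lceil W\rceil}$ points.*

*(ii) Let $L\ge0$ be an integer. If $W>L-1/(2L+1)$ and the support has fewer than $\frac32 2^L$ points, then $\mu$ has the form (1) with $d_1,\ldots,d_L$ linearly independent over $\mathbb Q$.*

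Condition (2) is a form of the subspace condition for Brascamp–Lieb inequalities (Bennett et al., 2010), which lead to bounds of the form $2^W$. The content of (i) is that the exponent can be rounded up. This is what produces the jumps at powers of two. Part (ii) resembles the first gap in the weights of Reed–Muller codes (Kasami and Tokura, 1970), although $E$ has characteristic zero.

## 3 Theoretical Properties

### 3.1 Assumptions

Throughout, $p\ge2$, $K\ge1$ and $L=\lfloor\log_2(2K)\rfloor$, so that $2^{L-1}\le K<2^L$. The upper bounds on $N(K,p)$ are proved for every design satisfying A1, which holds almost everywhere.

**A1.** The $Np$ coordinates of the design points are algebraically independent over $\mathbb Q$.

The next two assumptions are used only for the posterior.

**A2.** The design points span $\mathbb R^p$. Each is observed $m$ times independently, with $n=mN\to\infty$.

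**A3.** The prior does not depend on $n$, and the number of components has support $\{1,\ldots,K\}$. Given this number, the weights, coefficients and variances have an almost everywhere positive joint density, with variances in a fixed interval $[\underline\sigma^2,\overline\sigma^2]\subset(0,\infty)$.

Under A2, the repulsive $g$-prior with $g=n$ and at most $K$ components satisfies A3, because $g(X^\top X)^{-1}$ does not depend on $m$.

### 3.2 The number of design points

Define
$$\Lambda=\min\Big\{p+2K-2,\ \big(\sqrt p+\sqrt{\log(2Kp)}\big)^2\Big\}.$$

**Theorem 2.** *No design with at most $L(p-1)$ points identifies $K$ components. Every design that satisfies A1 and has at least $L\Lambda$ points does. Hence*
$$L(p-1)+1\le N(K,p)\le\lceil L\Lambda\rceil\le L(p+2K-2),$$
*and $N(K,p)/p\to\lfloor\log_2(2K)\rfloor$ as $p\to\infty$, for every $K$.*

The lower bound is the known cube construction (Matoušek et al., 2008; Dym et al., 2025). The next theorem decides when it is exact for large $p$.

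**Theorem 3.** *(a) If $K<\frac34 2^L$ and $p\ge\min\{6KL^2,\,1000L^5\}$, then*
$$N(K,p)=L(p-1)+1.$$

*(b) If $s$ is even, $2\le s\le\min(L,p)$ and $K\ge(1-2^{-s})2^L$, then $N(K,p)\ge L(p-1)+s$.*

Taking $s=2$ shows that the condition on $K$ in (a) is necessary. Some condition on $p$ is also necessary: the planar constructions of Matoušek et al. (2008) violate the formula for $p=2$ and large $K$. In case (a), a generic design is as good as the best possible design.

Both theorems also hold for the number of directions whose sorted projections determine every multiset of $K$ points. Indeed, the difference of two multisets with equal projections is a measure as in Proposition 1. Conversely, our counterexamples have integer masses and positive mass at most $K$, so they give two multisets of size $K$ after common points are added.

### 3.3 Posterior consistency

**Theorem 4.** *Assume A2 and A3. The posterior of $F$ is weakly consistent at every $F_0$ with at most $K$ atoms and variances in $[\underline\sigma^2,\overline\sigma^2]$ if and only if the design identifies $K$ components. If it does not, consistency fails at truths whose coefficient vectors are arbitrarily far apart in any fixed norm.*

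Thus Theorems 2 and 3 locate the threshold for recovering the components. Neither the strength of the repulsion nor the separation of the true components can lower it.

## 4 Numerical Illustration

The smallest example in Theorem 3(b) has an intercept and one covariate $t\in\{0,1,2\}$. The lines
$$y=t,\qquad y=2-2t,\qquad y=t-2$$
take the values $\{0,\pm2\}$, $\{0,\pm1\}$ and $\{0,\pm2\}$ at the three design points. With equal weights and variances, their mixture is indistinguishable from the mixture of their negatives.

The following table evaluates Theorems 2 and 3 at $p=300$.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $K(p-1)+1$ | 599 | 898 | 1197 | 1496 | 1795 | 2094 | 2393 |
| $N(K,300)$ | 599 | 600–608 | 898 | 898 | 899–930 | 899–936 | 1197–1256 |

## 5 Concluding Remarks

We have determined $N(K,p)$ up to an error independent of $p$ for every $K$. For large $p$, we have determined it exactly for half of the values of $K$ in each dyadic block. In the other half, Theorem 3(b) shows that the cube is not extremal. An exact formula there would seem to require extending Theorem 1(ii) to all supports smaller than $2^{L+1}$. We leave this open, together with the exact growth in $K$ for fixed $p$ and the sample size needed for accurate estimation near the threshold.

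---

# Supplementary Material

## Notations

A *lattice* in a rational vector space is the integer span of a basis. Signed measures on a torsion-free abelian group form an integral domain under convolution, since any finitely many of them lie in a ring of Laurent polynomials. A subspace $U$ annihilates $\mu$ exactly when the image of $\mu$ on the quotient by $U$ is zero. Consequently:

**(D)** If $U$ annihilates a convolution, it annihilates one of the factors. In particular, the measure (1) is nonzero, and every subspace annihilating it contains some $d_a$.

We also use the elementary inequality
$$\dim(U\cap(M+M'))+\dim(U\cap M\cap M')\ge\dim(U\cap M)+\dim(U\cap M'). \tag{S1}$$

## S1 Proof of Theorem 1

### S1.1 Preliminary lemmas

The first lemma transfers a packing to characteristic two. It combines the lattice modification of Langton (1975) with the critical-subspace induction of Bennett et al. (2010).

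**Lemma S1.** *Let $w$ be a packing of subspaces $U_i$ of a rational space $E$, and let $\Gamma_0$ be a lattice. There is a lattice $\Gamma\supseteq\Gamma_0$ such that $w$ is a packing of the images $V_i$ of $\Gamma\cap U_i$ in $V=\Gamma/2\Gamma$.*

*Proof.* We first show that
$$\Psi(\Gamma)=\sum_iw_i\log_2[\Gamma\cap U_i:\Gamma_0\cap U_i]-\log_2[\Gamma:\Gamma_0]$$
is bounded above on lattices $\Gamma\supseteq\Gamma_0$, by induction on $\dim E$. Discard the zero subspaces. Then (2) consists of finitely many distinct inequalities and implies $w_i\le1$, so the packings form a polytope. As $\Psi$ is affine in $w$, we may assume that $w$ is a vertex.

Suppose that (2) is an equality for some $M\ne0,E$, and let bars denote images in $E/M$. Then $w$ is a packing of the spaces $U_i\cap M$. It is also a packing of the spaces $\bar U_i$: subtract the equality from (2) for subspaces containing $M$. Moreover,
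$$[\Gamma:\Gamma_0]=[\Gamma\cap M:\Gamma_0\cap M]\,[\bar\Gamma:\bar\Gamma_0],$$
$$[\Gamma\cap U_i:\Gamma_0\cap U_i]\le C_i\,[\Gamma\cap U_i\cap M:\Gamma_0\cap U_i\cap M]\,[\bar\Gamma\cap\bar U_i:\bar\Gamma_0\cap\bar U_i],$$
where $C_i=[\bar\Gamma_0\cap\bar U_i:\overline{\Gamma_0\cap U_i}]$ is finite and independent of $\Gamma$. The induction hypothesis for $M$ and $E/M$ now bounds $\Psi$.

If there is no such $M$, the only nontrivial constraint in (2) that can be active is $M=E$. The vertex then has at most one nonzero coordinate, and $\Psi\le0$.

Return to the given $w$. Suppose that a subspace $M\subseteq\Gamma/2\Gamma$ violates the packing condition. Put
$$\Gamma'=\{v/2: v\in\Gamma,\ v+2\Gamma\in M\}.$$
Then $\Gamma'/\Gamma\cong M$ and $(\Gamma'\cap U_i)/(\Gamma\cap U_i)\cong V_i\cap M$. Hence
$$\Psi(\Gamma')-\Psi(\Gamma)=\sum_iw_i\dim(V_i\cap M)-\dim M>0.$$
These increments belong to a fixed finite set. Starting from $\Gamma_0$, the modification must therefore stop. ∎

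The next lemma is a version of the tensor product theorem of Faltings and Wüstholz (1994). We give a direct proof with a nearly optimal filtration, in the spirit of Totaro (1996).

**Lemma S2.** *Let $w$ be a packing of subspaces $V_i$ of an $\mathbb F_2$-space $V$, and let $d\ge1$. Every subspace $\mathcal G\subseteq\bigwedge^dV$ satisfies*
$$\sum_iw_i\dim\Big(\mathcal G\cap\big(V_i\wedge{\textstyle\bigwedge^{d-1}}V\big)\Big)\le d\dim\mathcal G.$$

*Proof.* Let $g=\dim\mathcal G\ge1$ and $k=dg$, and let $o_i$ be the $i$th dimension on the left. Embed $\bigwedge^dV$ in $V^{\otimes d}$ by summing over permutations of the factors. For a basis $G_1,\ldots,G_g$ of $\mathcal G$, the tensor
$$Q=\sum_{\pi\in S_g}G_{\pi(1)}\otimes\cdots\otimes G_{\pi(g)}\in V^{\otimes k}$$
is nonzero and independent of the basis. Choosing a basis adapted to the $i$th intersection shows that $Q$ is a sum of pure tensors, each with at least $o_i$ factors in $V_i$.

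Given a basis $(e_j)$ of $V$ and real numbers $\alpha_j$, put $M_t=\operatorname{span}\{e_j:\alpha_j\ge t\}$. Let $v$ be the least value of $\alpha_{j_1}+\cdots+\alpha_{j_k}$ among the basis tensors occurring in $Q$. Equivalently, $v$ is the largest $t$ such that
$$Q\in\sum_{t_1+\cdots+t_k\ge t}M_{t_1}\otimes\cdots\otimes M_{t_k}.$$
Thus $J=k\log\sum_je^{\alpha_j}-v$ depends only on the filtration $(M_t)$. It is nonnegative because $v\le k\max_j\alpha_j$.

Fix $\eta>0$ and a filtration for which $J$ is within $\eta^2$ of its infimum. Set
$$q_i=\frac{\int\dim(V_i\cap M_t)\,e^t\,dt}{\int\dim(M_t)\,e^t\,dt}.$$
By (2), $\sum_iw_iq_i\le1$.

For a given $i$, choose a basis adapted to both the filtration and $V_i$, and add $\eta$ to $\alpha_j$ whenever $e_j\in V_i$. This increases $v$ by at least $\eta o_i$. It multiplies $\sum_je^{\alpha_j}$ by $1+(e^\eta-1)q_i$. Near-minimality gives
$$\eta o_i\le k(e^\eta-1)q_i+\eta^2.$$
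Multiply by $w_i/\eta$, sum over $i$, and let $\eta\to0$. ∎

The main lemma converts annihilation into the existence of large sets in a family that has only as many members as the support has points.

**Lemma S3.** *Let $w$ be a packing of subspaces $U_i$ of a rational space $E$, and let $S\subset E$ be finite and nonempty. There is a family $\mathcal D$ of exactly $|S|$ finite sets, closed under taking subsets, with the following property. Let $\mathcal C$ be an $m$-dimensional space of rational signed measures on $S$, and let $\mathcal C_i$ be its subspace annihilated by $U_i$. Then $\mathcal D$ has $m$ distinct members whose sizes sum to at least $\sum_iw_i\dim\mathcal C_i$.*

*Proof.* Take $\Gamma\supset S$, $V$ and $V_i$ from Lemma S1, and let $e_1,\ldots,e_r$ be a basis of $\Gamma$. Choose $h\ge1$ so that $S$ embeds in $G=\Gamma/2^h\Gamma$. We work in the convolution algebra $\mathbb F_2[G]$.

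*Step 1: the family.* We use standard monomials of a set system, as in Anstee, Rónyai and Sali (2002). Call the pairs $(a,j)$, with $0\le a<h$ and $1\le j\le r$, *digits*. Each $u\in G$ is uniquely $\sum_{(a,j)\in B(u)}2^ae_j$ for a set of digits $B(u)$. Put
$$y(u)=\delta_0+\delta_u,\qquad y_T=\prod_{(a,j)\in T}y(2^ae_j).$$
Since $\delta_u=\sum_{T\subseteq B(u)}y_T$, the $y_T$ form a basis of $\mathbb F_2[G]$. The coefficient of $y_T$ in $f$ is
$$c_T(f)=\sum_{u:\,B(u)\supseteq T}f(u).$$

Give the digit $(a,j)$ the weight $\theta_a=(r+3)^a$, and let $\theta(T)$ be the total weight of $T$. There are only $r$ digits for each $a$, so $\theta(T)$ determines $|T|$. Order the sets by weight, breaking ties by a small generic perturbation of the digit weights. The *leading set* of $f\ne0$ is the first $T$ with $c_T(f)\ne0$. By Gaussian elimination, an $m$-dimensional subspace has exactly $m$ leading sets.

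Let $\mathcal D$ consist of the leading sets of the functions supported on $S$, so that $|\mathcal D|=|S|$. Suppose $T$ is the leading set of $f$, and let $z\in T$. Put $f'(u)=f(u)1\{z\in B(u)\}$. Then $c_{T'}(f')=c_{T'\cup\{z\}}(f)$. This is nonzero for $T'=T\setminus\{z\}$ and zero for every earlier $T'$. Hence $\mathcal D$ is closed under taking subsets.

*Step 2: the graded algebra.* We use a weighted variant of the filtration of Jennings (1941). For integers $t\ge0$, let $I_t$ be spanned by all products $\prod_l y(2^{a_l}v_l)$ with $v_l\in\Gamma$ and $\sum_l\theta_{a_l}\ge t$. The augmentation ideal of $\mathbb F_2[G]$ is nilpotent, so $I_t=0$ for large $t$. We have
$$y(u+u')=y(u)+y(u')+y(u)y(u'),\qquad y(u)^2=y(2u),\qquad\theta_{a+1}>2\theta_a.$$
Therefore the class of $y(2^av)$ in $I_{\theta_a}/I_{\theta_a+1}$ is linear in $v\bmod2\Gamma$ and has square zero. This gives a surjective algebra homomorphism
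$${\textstyle\bigwedge}(V^{\oplus h})\longrightarrow\bigoplus_tI_t/I_{t+1}.$$
Both sides have dimension $2^{rh}$, so it is an isomorphism. In particular, $I_t$ is spanned by the $y_T$ with $\theta(T)\ge t$. Each nonzero quotient $I_t/I_{t+1}$ lies in a single exterior degree $d(t)$, the common size of the sets of weight $t$.

The same construction, with the same $\theta_a$, applies to the lattice $\Gamma/(\Gamma\cap U_i)$. Its reduction modulo two is $V/V_i$. The quotient map respects the filtrations and induces the natural map
$${\textstyle\bigwedge}(V^{\oplus h})\to{\textstyle\bigwedge}\big((V/V_i)^{\oplus h}\big).$$
So if $f\in I_t$ has zero image on the quotient, its class in $I_t/I_{t+1}$ belongs to the ideal generated by $V_i^{\oplus h}$.

The vector $w$ is a packing of the spaces $V_i^{\oplus h}$. To see this by induction on $h$, apply (2) to the kernel and the image of the projection of a given subspace onto the last summand, and add.

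*Step 3: counting.* Reduce the integer measures in $\mathcal C$ and $\mathcal C_i$ modulo two. They form saturated subgroups of $\mathbb Z^S$, so the resulting spaces $\bar{\mathcal C}\supseteq\bar{\mathcal C}_i$ have the same dimensions as $\mathcal C$ and $\mathcal C_i$.

Let $\mathcal G_t$ be the image of $\bar{\mathcal C}\cap I_t$ in $I_t/I_{t+1}$. Its dimension is the number of leading sets of $\bar{\mathcal C}$ with weight $t$. The corresponding images for $\bar{\mathcal C}_i$ have total dimension $\dim\mathcal C_i$. By Step 2, they lie in the ideal generated by $V_i^{\oplus h}$, which has no part of degree zero. Lemma S2 now gives
$$\sum_iw_i\dim\mathcal C_i\le\sum_td(t)\dim\mathcal G_t.$$
The right side is the total size of the $m$ leading sets of $\bar{\mathcal C}$. ∎

The last lemma allows us to remove one direction.

**Lemma S4.** *Let nonzero subspaces $U_i$ of a rational space $E$ have a packing of total $W$, and let $0\ne d\in E$. The images $\bar U_i\subseteq E/\mathbb Qd$ of those $U_i$ that do not contain $d$ have a packing of total at least $W-1$.*

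*Proof.* Let $W'$ be the largest total for these images. By linear programming duality, there are finitely many masses $y_M\ge0$ on subspaces of $E/\mathbb Qd$ such that
$$\sum_My_M\dim M=W',\qquad\sum_My_M\dim(\bar U_i\cap M)\ge1\quad\text{whenever }d\notin U_i. \tag{S2}$$
Choose such masses to maximize $\sum_My_M(\dim M)^2$. A maximum exists because only the finitely many possible vectors of dimensions matter. If two incomparable subspaces had positive mass, we could move equal amounts from them to their sum and intersection. By (S1) this preserves (S2), and it increases the maximized quantity. Hence the subspaces with positive mass form a chain.

Adjust the total mass to one. If it is smaller, put the remainder on the zero subspace. If it is larger, remove mass starting from the smallest subspace. The inequalities in (S2) survive, because a space $\bar U_i$ that meets a subspace from which mass was removed also meets every subspace that retains mass.

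Let $\tilde M$ be the preimage of $M$ in $E$. Then $\sum_My_M\dim(U_i\cap\tilde M)\ge1$ for every $i$, including those with $d\in U_i$. Multiplying by $w_i$, summing, and using (2) gives
$$W\le\sum_My_M(\dim M+1)\le W'+1.\qquad∎$$

### S1.2 Proof of the main theorem

Let $S$ be the support of $\mu$.

*Part (i).* Apply Lemma S3 to $\mathcal C=\mathbb Q\mu$. Some member of $\mathcal D$ has size at least $\lceil W\rceil$, and all its subsets belong to $\mathcal D$. Hence $|S|\ge2^{\lceil W\rceil}$.

*Part (ii).* We use induction on $L$. For $L=0$ the support is a single point. Let $L\ge1$. Translate so that $0\in S$, replace $E$ by the span of $S$, and intersect each $U_i$ with this span. The hypotheses are preserved, and each $U_i$ is nonzero because it annihilates $\mu$. Write $r=\dim E$. We first prove that $r\le L$.

**Case 1: every $U_i$ has dimension at least two.** We show that this case cannot occur. By (2), $r\ge2W>2L-1$, so $r\ge2L$.

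As in (i), the family $\mathcal D$ contains a set of size $L$. It contains no other set of size at least $L$, because two distinct sets of size $L$ have at least $\frac322^L$ subsets between them.

Let $\mathcal C=\{g\mu:g\text{ affine on }E\}$, which has dimension $r+1$. If $g$ is constant along $U_i$, then $U_i$ annihilates $g\mu$. Thus $\dim\mathcal C_i\ge r+1-\dim U_i$. By Lemma S3, some $r+1$ distinct members of $\mathcal D$ have total size at least
$$W(r+1)-r>(L-1)(r+1)+1-\frac{r+1}{2L+1}.$$
At most one of them has size $L$. Hence fewer than $(r+1)/(2L+1)$ have size at most $L-2$. The number of size exactly $L-1$ therefore exceeds
$$r-\frac{r+1}{2L+1}\ge2L-1.$$

So $\mathcal D$ has at least $2L$ members of size $L-1$. For $L=1$ this is impossible. For $L=2$ it gives $|\mathcal D|\ge1+4+1=6$, a contradiction. For $L\ge3$, the theorem of Kruskal (1963) and Katona (1968) states that any
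$$2L-1=\binom L{L-1}+\binom{L-1}{L-2}$$
sets of size $L-1$ have at least $\binom Lj+\binom{L-1}{j-1}$ subsets of size $j$, for $0\le j\le L-1$. Adding one further set of size $L-1$ and the set of size $L$, we obtain
$$|S|=|\mathcal D|\ge(2^L-1)+(2^{L-1}-1)+2=\tfrac322^L,$$
again a contradiction.

**Case 2: some $U_i$ is a line.** Let $d$ generate the intersection of this line with the lattice generated by $S$. In the Laurent polynomial ring of that lattice, $\mu$ is divisible by $\delta_0-\delta_d$. Removing the highest power gives
$$\mu=(\delta_0-\delta_d)^{*k}*\nu,\qquad k\ge1,$$
where the image $\bar\nu$ of $\nu$ on $E/\mathbb Qd$ is nonzero.

On every line parallel to $d$ where $\nu$ is nonzero, $\mu$ is nonzero and has total mass zero. Such a line contains at least two points of $S$. Therefore $\bar\nu$ has fewer than $\frac322^{L-1}$ atoms.

By (D), each $U_i$ not containing $d$ annihilates $\nu$, so its image annihilates $\bar\nu$. By Lemma S4 and the induction hypothesis, $\bar\nu$ is a signed cube with $L-1$ independent directions. Let $M\subseteq E$ be the preimage of their span. Then:

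- $\dim M=L$;
- some coset $b+M$ contains at least $2^L$ points of $S$;
- by (D), every $U_i$ meets $M$ nontrivially.

Suppose that $m=r-L\ge1$, and put $S'=S\setminus(b+M)$. The space
$$\mathcal C=\{g\mu:g\text{ affine},\ g=0\text{ on }b+M\}$$
has dimension $m$ and is supported on $S'$. The image of $U_i$ in $E/M$ has dimension at most $\dim U_i-1$, so $\dim\mathcal C_i\ge m+1-\dim U_i$. Hence
$$\sum_iw_i\dim\mathcal C_i\ge W(m+1)-(L+m)>(L-1)m-\frac{m+1}{2L+1}>(L-2)m.$$
Lemma S3, applied to $S'$, gives a member of size at least $L-1$. Thus $|S'|\ge2^{L-1}$ and $|S|\ge\frac322^L$, a contradiction. This proves $r\le L$.

**Conclusion.** Since $\sum_iw_i\dim U_i\le L$, the $U_i$ that are lines have total weight at least $2W-L>L-1$. By (2), they span a space of dimension $L$. Use $L$ independent ones as coordinate axes, and slice $\mu$ by the last coordinate.

Each nonzero slice is annihilated by the other $L-1$ axes, so it has at least $2^{L-1}$ atoms by (i). There are therefore at most two nonzero slices. Since the last axis annihilates $\mu$, there are exactly two, and each is the negative of a translate of the other along that axis. Each has fewer than $\frac322^{L-1}$ atoms, so it is a signed cube by induction. Hence $\mu$ has the form (1). ∎

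## S2 Proof of Theorem 2

We first show that a generic design supplies a packing. The first estimate below counts transcendence degrees, in the spirit of Alon, Bucić and Sauermann (2025). The second resembles the Poisson-clock argument for submodular functions of Calinescu et al. (2007).

**Lemma S5.** *Assume A1. Let $E\subset\mathbb R^p$ be a $\mathbb Q$-subspace with $1\le\dim_{\mathbb Q}E\le2K-1$, and let $U_i=E\cap x_i^\perp$. Then, with all subspaces and dimensions taken over $\mathbb Q$,*
$$\lambda:=\max_{0\ne M\subseteq E}\frac{\sum_i\dim(U_i\cap M)}{\dim M}<\Lambda.$$

*Proof.* Take a maximizer $M$, of dimension $r$. Let $T_0$ be the real $p\times r$ matrix whose columns are a $\mathbb Q$-basis of $M$. Identify $M$ with $\mathbb Q^r$, and let $R_i\subseteq\mathbb R^r$ be the real span of $U_i\cap M$. Then $x_i^\top T_0$ vanishes on $R_i$.

We claim that every real subspace $Z\subseteq\mathbb R^r$ satisfies
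$$\sum_i\dim\big((R_i+Z)/Z\big)\ge\lambda(r-\dim Z). \tag{S3}$$
Since $\sum_i\dim R_i=\lambda r$, this says that $\sum_i\dim(R_i\cap Z)-\lambda\dim Z\le0$. Consider the same expression on subspaces of $\mathbb C^r$. By (S1), the sum of two maximizers is a maximizer, so there is a unique largest one. It is invariant under all field automorphisms of $\mathbb C$, so its reduced echelon basis is rational. The claim follows from the definition of $\lambda$.

*First estimate.* Let $\rho\ge1$ be the rank of $T_0$, and rescale $T_0$ so that one entry equals one. The matrix is determined by $\rho$ independent columns and $\rho(r-\rho)$ further coefficients. The field generated by its entries therefore has transcendence degree at most $\rho(p+r-\rho)-1$.

Over this field, $x_i$ satisfies $\rho_i=\dim T_0R_i$ independent linear equations. By A1,
$$Np\le\rho(p+r-\rho)-1+\sum_i(p-\rho_i).$$
By (S3) with $Z=\ker T_0$, we have $\sum_i\rho_i\ge\lambda\rho$. Hence $\lambda<p+r-\rho\le p+2K-2$.

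*Second estimate.* Choose $z_1,\ldots,z_p\in\mathbb R^p$ whose coordinates, together with those of the design, are algebraically independent. For $I\subseteq\{1,\ldots,N\}$, define
$$\mathcal V_k(I)=\{T\in\mathbb R^{p\times r}:\ x_i^\top T|_{R_i}=0\ (i\in I),\ \ z_j^\top T=0\ (j\le k)\},$$
and let $D_k(I)$ be its dimension. Then $D_k(\emptyset)=r(p-k)$ and $D_p(I)=0$. The matrix $T_0$ shows that $D_0(\{1,\ldots,N\})\ge1$.

For $k<p$, the space of row vectors $H=z_{k+1}^\top\mathcal V_k(I)$ has dimension $D_k(I)-D_{k+1}(I)$. The difference $D_k(I\setminus\{i\})-D_k(I\cup\{i\})$ is the rank of $T\mapsto x_i^\top T|_{R_i}$ on $\mathcal V_k(I\setminus\{i\})$. All the $R_j$ are defined over $\mathbb Q$, so by algebraic independence this rank is unchanged when $x_i$ is replaced by $z_{k+1}$. It is therefore at least $\dim(H|_{R_i})$. Applying (S3) to the common kernel of $H$ gives
$$\sum_i\big[D_k(I\setminus\{i\})-D_k(I\cup\{i\})\big]\ge\lambda\big[D_k(I)-D_{k+1}(I)\big].$$

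Let $I$ contain each index independently with probability $t$, and put $u_k(t)=\mathbb E D_k(I)$. The expectation of the left side is $-u_k'(t)$. Thus $-u_k'\ge\lambda(u_k-u_{k+1})$. Differentiation now shows that
$$\Phi(t)=\sum_{k<p}e^{-\lambda t}\frac{(\lambda t)^k}{k!}\,u_k(1-t)$$
is nondecreasing on $[0,1]$. Consequently,
$$1\le\Phi(0)\le\Phi(1)\le rp\,\Pr\{\mathrm{Poisson}(\lambda)<p\}.$$
If $\lambda>p$, the Chernoff bound shows that the last probability is at most $\exp\{-(\sqrt\lambda-\sqrt p)^2\}$. In all cases, $\sqrt\lambda\le\sqrt p+\sqrt{\log(rp)}$, and $r<2K$. ∎

For the upper bound in Theorem 2, suppose that a design satisfying A1 does not identify $K$ components. Proposition 1 gives a nonzero annihilated measure on at most $2K$ points. Annihilation is a system of linear equations in the masses with integer coefficients, so there is also such a measure $\mu$ with rational masses.

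Translate one atom of $\mu$ to zero, and let $E$ be the $\mathbb Q$-span of the support. The spaces $U_i=E\cap x_i^\perp$ annihilate $\mu$. By Lemma S5, the weights $w_i=1/\lambda$ form a packing of total
$$W>N/\Lambda. \tag{S4}$$
Theorem 1(i) gives $2^{\lceil W\rceil}\le2K$, so $W\le L$. Hence $N<L\Lambda$.

For the lower bound, split a design with at most $L(p-1)$ points into $L$ groups of size at most $p-1$. Choose $d_a\neq0$ orthogonal to group $a$. The measure (1) is nonzero, is annihilated by every $x_i^\perp$, and has at most $2^{L-1}\le K$ atoms of each sign. Proposition 1 completes the proof. ∎

## S3 Proof of Theorem 3

*Part (a).* We first check that
$$\Lambda-p+1\le\frac p{3L^2}. \tag{S5}$$
If $p\ge6KL^2$, this follows from $\Lambda\le p+2K-2$.

Suppose instead that $p\ge1000L^5$, and put $\ell=\log(2Kp)\ge1$. At $p=1000L^5$ we have
$$\ell\le(L+1)\log2+\log1000+5\log L\le20L.$$
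Since $\ell/p$ decreases in $p$, it follows that $\ell\le p/(50L^4)$ throughout this range. Therefore
$$\Lambda-p+1\le2\sqrt{p\ell}+2\ell\le\Big(\frac2{\sqrt{50}}+\frac2{50}\Big)\frac p{L^2}<\frac p{3L^2}.$$

Now suppose that a design satisfying A1, with $N=L(p-1)+1$, does not identify $K$ components. Take $\mu$ as in Section S2. It has at most $2K<\frac322^L$ atoms. By (S4), (S5) and $\Lambda\ge p$,
$$W>L-\frac{L(\Lambda-p+1)}\Lambda\ge L-\frac1{3L}\ge L-\frac1{2L+1}.$$
Theorem 1(ii) shows that $\mu$ has the form (1). By (D), every design point is orthogonal to some $d_a$. Under A1, a nonzero vector is orthogonal to at most $p-1$ design points. Thus $N\le L(p-1)$, a contradiction. Together with Theorem 2, this proves (a).

*Part (b).* Take a design satisfying A1 with $L(p-1)+s-1$ points. Split it into $L$ groups of size $p-1$ and further points $x'_1,\ldots,x'_{s-1}$. Let $v_a\ne0$ be the normal vector to group $a$ given by its signed maximal minors.

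The vectors $v_1,\ldots,v_s$ are independent, and all maximal minors of the $(s-1)\times s$ matrix $(x_j'^\top v_a)$ are nonzero. Indeed, these conditions assert that certain integer polynomials in the design do not vanish. The polynomials are nonzero, as the choice $v_a=\pm e_a$, $x_j'=e_j-e_{j+1}$ shows.

Hence there are nonzero multiples $d_a$ of $v_a$, for $1\le a\le s$, such that $d_0=-(d_1+\cdots+d_s)$ is nonzero and orthogonal to every $x_j'$. Put $d_a=v_a$ for $s<a\le L$. The measure
$$\mu=(\delta_0-\delta_{d_0})*(\delta_0-\delta_{d_1})*\cdots*(\delta_0-\delta_{d_L})$$
is nonzero and is annihilated by every $x_i^\perp$.

In the expansion of the first $s+1$ factors, the empty sum and the full sum are both located at zero. They have opposite signs because $s+1$ is odd, so they cancel. Thus $\mu$ has at most $2^{L-s}(2^s-1)\le K$ atoms of each sign, counted with multiplicity. By Proposition 1, neither this design nor any part of it identifies $K$ components. ∎

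## S4 Proof of Theorem 4

Suppose that the design identifies $K$ components. Group the observations into $m$ independent vectors with common law $P_F=\bigotimes_if_F(\cdot\mid x_i)$. The Kullback–Leibler divergence of $P_F$ from $P_{F_0}$ tends to zero as the weights, coefficients and variances approach those of $F_0$. By A3, every Kullback–Leibler neighborhood of $P_{F_0}$ thus has positive prior mass. Under this condition, the theorem of Schwartz (1965) states that the posterior mass of every weak neighborhood of $P_{F_0}$ tends to one almost surely.

It remains to show that $P_{F_j}\to P_{F_0}$ weakly implies $F_j\to F_0$. The variances are bounded, so the laws of $x_i^\top\beta$ under $F_j$ are tight for each $i$. The design spans $\mathbb R^p$, so $(F_j)$ is tight. Every subsequential limit has at most $K$ atoms and gives the same densities as $F_0$ at the design points. It therefore equals $F_0$.

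Conversely, suppose that the design does not identify $K$ components. Proposition 1 gives two distinct mixing measures, with a common variance in the permitted interval, under which the data have the same law for every $m$. The posterior cannot be consistent at both. Multiplying all their coefficient vectors by a large constant preserves the equality of the laws and makes the separation between coefficient vectors as large as desired. ∎
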